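# The Capacity of Halfspace Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown vector is to be located by asking, adaptively, on which side of a hyperplane it lies. Prior knowledge is given by a codebook of $N$ points, and the error must be at most $c$ times the distance to the nearest codeword. Unrestricted yes/no questions achieve this with $\log_2 N$ queries, but known methods for halfspace queries lose an unbounded factor. This paper determines the worst-case number of halfspace queries, including the leading constant, for every $c>1$. It is $(1+o(1))\log N/C$, where $C$ is the mutual information between a Gaussian variable and the sign of a correlated one. The upper bound does not depend on the dimension or on the geometry of the codebook. Consequently, metric entropy characterizes adaptive one-bit sensing of every bounded signal set, and learning every class of homogeneous halfspaces from membership queries under rotation-invariant distributions. Both characterizations persist with noisy responses.

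## I. Introduction

Suppose that a vector $\theta\in\mathbb R^d$ is unknown and can be examined only through *halfspace queries*. A query is a pair $(a,b)\in\mathbb R^d\times\mathbb R$, and its response is $\mathrm{sign}(\langle a,\theta\rangle-b)$. The vector is fixed in advance, while each query may depend on earlier responses and on random choices. Such queries appear as one-bit measurements, as membership queries to a linear classifier, and as paired comparisons in preference learning.

What is known about $\theta$ is summarized by a *codebook* $\mathcal P\subset\mathbb R^d$ of $N$ points. Typically $\mathcal P$ is a cover of a model class, such as the sparse vectors or the range of a generative network. Thus $\theta$ is close to a codeword but need not be one.

With arbitrary yes/no questions, $\lceil\log_2N\rceil$ responses name the nearest codeword. Kulkarni, Mitter and Tsitsiklis [1] showed accordingly that metric entropy governs learning with unrestricted questions. The problem considered here is whether halfspace queries can do as well on every codebook. Existing methods either proceed scale by scale and pay the entropy once per scale [2], [3], or reduce the dimension and pay about $\log^2N$ (see Section VI). To our knowledge, even a general bound of order $\log N$ was not known.

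**Definition 1.** Fix $c>1$. The *estimation* problem is to output $\hat\theta\in\mathbb R^d$ with
$$\|\hat\theta-\theta\|\le c\min_{p\in\mathcal P}\|p-\theta\|.$$
The *selection* problem, which is approximate nearest neighbor search, also requires $\hat\theta\in\mathcal P$. For either problem, the *query complexity* $Q(N,c,\delta)$ is the least $n$ with the following property. Every codebook of $N$ points, in every dimension, admits a procedure that makes at most $n$ queries and succeeds with probability at least $1-\delta$ for each $\theta$.

Let $G,G'$ be independent standard normal variables, $\Phi$ their distribution function, and $H$ the binary entropy. For $0<\rho<1$ put $\kappa=\rho/\sqrt{1-\rho^2}$ and
$$C(\rho):=I\big(G;\ \mathrm{sign}(\kappa G+G')\big)=\log2-\mathbb E\,H(\Phi(\kappa G)).$$
This function increases continuously from $0$ to $\log2$.

**Theorem 1.** *For every fixed $c>1$ and $0<\delta<1$, as $N\to\infty$,*
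$$Q(N,c,\delta)=(1+o(1))\,\frac{\log N}{C(\rho_c)},\qquad 
\rho_c:=\begin{cases}\sqrt{1-c^{-2}}&\text{for estimation,}\\ 1-c^{-2}&\text{for selection.}\end{cases}$$

For $c=2$, estimation takes about $2.1\log_2N$ queries and selection about $3.1\log_2N$. As $c$ grows, both constants tend to $1$, the value for unrestricted questions. As $c\downarrow1$, $C(\rho_c)$ behaves like $2(c-1)/\pi$ for estimation and like $4(c-1)^2/\pi$ for selection.

Section II develops a bisection procedure that tolerates noise and attains a large constant $c$. Section III refines it to attain the rate $C(\rho_c)$ for every $c$, and Section IV shows that this rate cannot be exceeded. Section V gives applications.

### A. Notation

Norms are Euclidean, logarithms are natural unless marked, $\varphi=\Phi'$, and $\mathrm{sign}(0)=+1$. The letter $g$ denotes a fresh standard Gaussian vector. Constants in the upper bounds never depend on $d$, $\mathcal P$ or $\theta$. Two elementary facts are used repeatedly. For nonzero $u,v$,
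$$\mathbb P\big(\langle g,u\rangle\langle g,v\rangle\le0\big)=\frac{\angle(u,v)}{\pi},\qquad 
\angle(u,v)\le\arcsin\frac{\|u-v\|}{\|u\|}\ \text{ if }\|u-v\|<\|u\|. \tag{1}$$

## II. Noisy Bisection of a Codebook

In this section each response may be flipped. Its conditional probability of being flipped, given the past and the query, is at most $\alpha<1/2$.

Our procedures have a budget of $n$ queries and maintain a distribution $\mu$ on $\mathcal P$. They start from any $\mu_0$ of full support. For the analysis, fix $R>0$ and a codeword $p^*$ with $\log(1/\mu_0(p^*))\le Rn$, and let $r:=\|\theta-p^*\|$. The procedures know neither $p^*$ nor $r$.

A *step* is one query followed by a reweighting of $\mu$. The *drift* of a step is the conditional expectation, given the past, of the increase in $\log\mu(p^*)$.

### A. Splitting Near the Median

If $\theta$ were a codeword, ordinary binary search along a generic direction would find it. The difficulty is that a bisecting hyperplane can pass between $\theta$ and $p^*$. The step in Fig. 1 makes this unlikely by splitting at a random quantile, as in the partition trees of Dasgupta and Sinha [4]. It recovers from the remaining errors through the multiplicative update of Horstein [5] and Burnashev and Zigangirov [6], which Nowak [7] combined with near-bisecting queries for general hypothesis classes.

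> **Hard Step**
>
> input: a real score $z(p)$ for each codeword, and an affine function $z^*$ of $\theta$.
>
> 1) Draw $U$ uniformly from $[\frac12-\gamma,\frac12+\gamma]$. Sort the codewords by score, breaking ties arbitrarily. Let $q$ be the first one at which the cumulative weight reaches $U$.
> 2) Query $\mathrm{sign}(z^*-z(q))$ and obtain the response $y$.
> 3) Multiply $\mu(p)$ by $1-\beta$ if $y\,(z(p)-z(q))>0$, and by $\beta$ otherwise. Renormalize.

*Fig. 1. A hard step, with parameters $\beta,\gamma\in(0,1/2)$.*

**Lemma 1.** *Let $R_1<\log2-H(\alpha)$. There are $\beta,\gamma$ and $B$, depending only on $R_1$ and $\alpha$, such that a hard step has drift at least $R_1-B\mu(J)$. Here $J$ is the set of codewords whose score lies in the closed interval between $z^*$ and $z(p^*)$.*

*Proof.* The codewords with score strictly below $z(q)$ have weight at most $\frac12+\gamma$, and so do those strictly above. The normalizer is therefore at most $(1+2\gamma)/2$.

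Each $p$ is chosen as $q$ with probability at most $\mu(p)/(2\gamma)$. If $q\notin J$ and the response is not flipped, then $p^*$ receives the factor $1-\beta$. So the drift is at least
$$\log2-2\gamma+\log(1-\beta)-\Big(\alpha+\frac{\mu(J)}{2\gamma}\Big)\log\frac{1-\beta}{\beta}.$$
The terms that do not involve $J$ tend to $\log2-H(\alpha)$ as $\beta\downarrow\alpha$ and $\gamma\downarrow0$. Fix $\beta,\gamma$ so that these terms exceed $R_1$, and take $B=\frac1{2\gamma}\log\frac{1-\beta}\beta$. ∎

A *Gaussian* hard step uses $z(p)=\langle g,p\rangle$ and $z^*=\langle g,\theta\rangle$. For a constant $0<\tau<1/2$, define
$$S_{\rm near}:=\{p\in\mathcal P:\ \|\theta-p\|\le r/\tau\}.$$

**Lemma 2.** *A Gaussian hard step has drift at least $R_1-B(\mu(S_{\rm near})+\tau)$.*

*Proof.* This is the betweenness estimate of [4]. A codeword $p$ belongs to $J$ exactly when $\langle g,\theta-p\rangle\langle g,p^*-p\rangle\le0$. For $p\notin S_{\rm near}$, (1) bounds the probability of this event by $(\arcsin\tau)/\pi\le\tau$. Now average Lemma 1 over $g$. ∎

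Thus bisection makes progress unless $\mu$ already gives noticeable weight to codewords near $\theta$. In that case sampling from $\mu$ finds one.

### B. Blocks and Reviews

Steps are grouped into *long blocks* of $\lceil n^{3/4}\rceil$ steps and *short blocks* of $\lceil n^{1/2}\rceil$ steps. For a given block, let $\bar\mu$ be the average of the distributions in force before its steps.

Each block is followed by a *review*. A review draws $k=\lceil n^{1/8}\rceil$ independent samples from $\bar\mu$, makes $O(k^2)$ further queries, and leaves $\mu$ unchanged. A procedure stops when its remaining budget might not cover the next block and review. It therefore performs $n-O(n^{3/4})$ steps.

Which of two given points is closer to $\theta$ can be decided by one halfspace query. We call this a *duel*. With noise, a duel is decided by the majority of $2k+1$ repetitions.

The analysis assigns to each block a *target set* $S\subset\mathcal P$, determined by $\theta$, $p^*$ and the history before the block. Call a run *regular* if the following hold.

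- **(E1)** The drifts of all steps sum to at most $Rn+n^{3/4}$.
- **(E2)** In every block with $\bar\mu(S)\ge\tau$, some sample lies in $S$.
- **(E3)** Every duel, and every direction test of Section III, is correct.

The quantity $\log\mu(p^*)$ starts at $-Rn$ or above and never exceeds $0$. Its increments are bounded by a constant for all steps used in this paper. Azuma's inequality therefore shows that (E1) fails with probability $e^{-\Omega(\sqrt n)}$. Each block violates (E2) with probability at most $e^{-\tau k}$, and each duel or test errs with probability $e^{-\Omega(k)}$. Hence, for large $n$, a run is regular with probability at least $1-\exp(-n^{1/10})$.

### C. Query Complexity

The first procedure keeps a *center* $o$, initially any codeword. It runs long blocks of Gaussian hard steps. In each review, every sample duels the center and replaces it if closer to $\theta$. The output is the final center.

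**Theorem 2.** *Let $0<R<\log2-H(\alpha)$. There are $\Lambda$ and $n_0$, depending only on $R$ and $\alpha$, such that the following holds for all $n\ge n_0$, $\mathcal P$, $\mu_0$ and $\theta$. With probability at least $1-\exp(-n^{1/10})$, the procedure outputs a codeword $o$ satisfying*
$$\|o-\theta\|\le\Lambda\,\min\{\|p-\theta\|:\ \log(1/\mu_0(p))\le Rn\}.$$

*Proof.* Let $p^*$ attain the minimum; if the set is empty there is nothing to prove. Choose $R<R_1<\log2-H(\alpha)$, then $\tau$ with $R_1-2B\tau>R$, and set $\Lambda=1/\tau$. Give every block the target set $S_{\rm near}$.

Suppose that a regular run ends with $o\notin S_{\rm near}$. By (E2) and (E3), every block has $\bar\mu(S_{\rm near})<\tau$. By Lemma 2, the drifts sum to at least $(R_1-2B\tau)(n-O(n^{3/4}))$. For large $n$ this contradicts (E1). ∎

## III. Soft-Decision Search at the Optimal Rate

From now until Section V the responses are noiseless. Once the weight is within a bounded multiple of $r$ from $\theta$, hyperplanes may separate $\theta$ from $p^*$ with constant probability. We then also use the margin by which each codeword predicts the response.

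### A. Soft Steps

The center $o$ may now be any point of $\mathbb R^d$. Let $u_p=(p-o)/\|p-o\|$, with $u_p=0$ if $p=o$. When $\theta\ne o$, write
$$\omega(v):=\frac{\langle v,\theta-o\rangle}{\|\theta-o\|}.$$

> **Soft Step**
>
> 1) Query $y=\mathrm{sign}\langle g,\theta-o\rangle$.
> 2) Multiply $\mu(p)$ by $F(p)=\eta+2(1-\eta)\,\Phi(y\kappa\langle g,u_p\rangle)$. Renormalize.

*Fig. 2. A soft step, with parameters $\rho,\eta\in(0,1)$ and $\kappa=\rho/\sqrt{1-\rho^2}$.*

Since $\eta\le F\le2$, the increments of $\log\mu(p^*)$ are again bounded.

**Lemma 3.** *If $\theta\neq o$ and $\omega(u_{p^*})\ge\rho$, then a soft step has drift at least*
$$(1-\eta)C(\rho)-\sum_p\mu(p)\,|\omega(u_p)|.$$

*Proof.* Put $G=\langle g,u_{p^*}\rangle$. Given $G$, the response equals $\mathrm{sign}(G)$ with probability $\Phi(\kappa'|G|)$, for some $\kappa'\in[\kappa,\infty]$. The conditional expectation of $\log(2\Phi(y\kappa G))$ increases with $\kappa'$, and at $\kappa'=\kappa$ it equals $\log2-H(\Phi(\kappa G))$. Concavity of the logarithm then gives $\mathbb E\log F(p^*)\ge(1-\eta)C(\rho)$.

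Next, $2\Phi(x)-1=\mathbb E\,\mathrm{sign}(x+G')$. By (1), every codeword satisfies
$$\mathbb E F(p)=1+(1-\eta)\tfrac2\pi\arcsin\big(\rho\,\omega(u_p)\big)\le1+|\omega(u_p)|.$$
By Jensen's inequality, the expected logarithm of the normalizer is at most $\sum_p\mu(p)|\omega(u_p)|$. ∎

### B. Moving the Center

The loss in Lemma 3 comes from codewords whose directions are correlated with $\theta-o$. Any such codeword shows how to move $o$ closer to $\theta$. Andoni and Razenshteyn [8] use a related recentering argument to reduce worst-case data to random data in hashing.

A unit vector $v$ is examined by a *direction test*. The test makes $k$ queries $\mathrm{sign}\langle v-\tau g,\theta-o\rangle$ with independent $g$, and passes $v$ if at least $90\%$ of the responses are $+1$. For $\theta\ne o$, each response is $+1$ with probability $\Phi(\omega(v)/\tau)$. The test is called *correct* unless $\theta\ne o$ and it either passes a $v$ with $\omega(v)\le\tau$ or rejects a $v$ with $\omega(v)\ge2\tau$. Because $\Phi(1)<0.9<\Phi(2)$, it errs with probability $e^{-\Omega(k)}$.

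A direction alone is not enough, since the distance to be moved is unknown and the codebook may span about $N$ different scales. A separate binary search over these scales would cost order $\log N$ queries for each move. We find the scale with hard steps instead, so that these queries also increase the weight of $p^*$. The full procedure is shown in Fig. 3, where $p_o$ denotes a codeword nearest to $o$.

> **Soft-Decision Search**
>
> initialize: $\mu=\mu_0$, and $o=\hat p=$ any codeword.
>
> repeat until the budget is exhausted:
>
> 1) Run one long block of Gaussian hard steps. Let each sample duel the center.
> 2) Do the following $M$ times.
>    - *Direction.* Run short blocks of soft steps. After each, test the nonzero vectors $\pm u_p$, for every sample $p$ and for $p=p_o$. Continue until some vector $v$ passes.
>    - *Scale.* Let $x=\langle v,\theta-o\rangle$. Run short blocks of hard steps with $z(p)=\|p-o\|$ and $z^*=x$. After each, use two queries per sample $p$ to check whether $z(p)/\Gamma\le x\le\Gamma z(p)$. Continue until this holds for some sample.
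>    - *Move.* In the same review, compare $x$ with the numbers $2^jz(p)/\Gamma$, $0\le j\le\lceil2\log_2\Gamma\rceil$, to find $\hat x$ with $x/2\le\hat x\le x$. Replace $o$ by $o+\hat xv$.
>
> At the end of every review, replace $\hat p$ by the winner of a duel between $\hat p$ and $p_o$.
>
> output: $o$ for estimation, or $\hat p$ for selection.

*Fig. 3. The optimal procedure. The constants $M$ and $\Gamma$ are set in the proof of Theorem 3.*

A move decreases $\|\theta-o\|^2$ by $x^2-(x-\hat x)^2\ge\frac34x^2$. In particular, neither $\|\theta-o\|$ nor $\|\theta-\hat p\|$ ever increases.

**Theorem 3.** *Consider either problem, and let $c>1$ and $0<R<C(\rho_c)$. There is $n_0=n_0(c,R)$ such that the following holds for all $n\ge n_0$, $\mathcal P$, $\mu_0$ and $\theta$. With probability at least $1-\exp(-n^{1/10})$, the output $\hat\theta$ of Fig. 3 satisfies*
$$\|\hat\theta-\theta\|\le c\,\min\{\|p-\theta\|:\ \log(1/\mu_0(p))\le Rn\}.$$

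*Proof.* Choose $\rho<\rho_c$, $\eta$ and $R_1$ with $R<R_1<(1-\eta)C(\rho)$. Take $\beta,\gamma,B$ from Lemma 1 with $\alpha=0$. Choose $\tau$ so small that
$$\rho\le\rho_c-2\tau,\qquad R_2:=R_1-(2B+3)\tau>R.$$
Put $c_1=\frac{c+1}{c-1}$ and $\Gamma=c_1/\tau$. Choose $M$ with $(1-\frac34\tau^2)^{M/2}\le\tau(c-1)/2$.

Let $p^*$ attain the minimum. Suppose that a regular run ends with $\|\hat\theta-\theta\|>cr$. We derive a contradiction.

*Position of the center.* Let $o$ be the initial center or the center at the end of any review. Write $D=\|\theta-o\|$ and $D_*=\|p^*-o\|$. For estimation we have $D>cr$. For selection we have
$$cr<\|\theta-p_o\|\le D+D_*.$$
In both cases $|D-D_*|\le r<(D+D_*)/c$, and hence
$$D>\frac{(c-1)r}2,\qquad \frac1{c_1}\le\frac{D_*}D\le c_1. \tag{2}$$
In particular $\theta\ne o$. By (E3), every vector that passes the test has $\tau D<x\le D$. Each move therefore multiplies $D^2$ by at most $1-\frac34\tau^2$.

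*Long blocks.* The target set is $S_{\rm near}$. If $\bar\mu(S_{\rm near})\ge\tau$, then $D\le r/\tau$ after the review. A further $M$ moves would give $D\le(c-1)r/2$, contrary to (2). So only the last long block can have $\bar\mu(S_{\rm near})\ge\tau$. By Lemma 2, all the others have average drift at least $R_1-2B\tau$.

*Scale blocks.* The target set is $S=\{p:\ x/\Gamma\le z(p)\le\Gamma x\}$. By (2), both $z^*=x$ and $z(p^*)=D_*$ lie in $[x/\Gamma,\Gamma x]$, so $J\subset S$. A scale block that does not lead to a move has no sample in $S$, and so $\bar\mu(S)<\tau$. By Lemma 1, its average drift is at least $R_1-B\tau$.

*Direction blocks.* The target set is $S=\{p:\ |\omega(u_p)|\ge2\tau\}$. Consider a block after which no vector passes. By (E2) and (E3), $\bar\mu(S)<\tau$ and $|\omega(u_{p_o})|<2\tau$.

We claim that $\omega(u_{p^*})\ge\rho$. For estimation, (1) and $D>cr$ give $\omega(u_{p^*})\ge\sqrt{1-c^{-2}}$. For selection, put $D_o=\|p_o-o\|\le D_*$. Then
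$$c^2r^2<\|\theta-p_o\|^2=D^2+D_o^2-2DD_o\,\omega(u_{p_o})\le(1+2\tau)(D^2+D_*^2).$$
It follows that
$$\omega(u_{p^*})=\frac{D^2+D_*^2-r^2}{2DD_*}\ge\Big(1-\frac{1+2\tau}{c^2}\Big)\frac{D^2+D_*^2}{2DD_*}\ge\rho_c-2\tau\ge\rho.$$
So Lemma 3 applies in both cases, and the block has average drift at least $R_1-3\tau$.

*Total drift.* There are at most $n^{1/4}$ long blocks. Hence at most $2Mn^{1/4}$ short blocks end with a passing vector or a move. Together with the last long block, they contain $O(n^{3/4})$ steps, each with drift bounded below by a constant. Every other block has average drift at least $R_2$. The drifts therefore sum to at least $R_2n-O(n^{3/4})$, which contradicts (E1) for large $n$. ∎

Taking $\mu_0$ uniform gives the upper bound in Theorem 1.

## IV. A Matching Lower Bound

### A. The Information in a Halfspace Query

Fix $0<\rho<1$ and $\sigma=\sqrt{1-\rho^2}$. Let $X,Z$ be independent standard Gaussian vectors in $\mathbb R^d$, and set $\Theta=\rho X+\sigma Z$. One should think of $X$ as the codeword and $\Theta$ as the queried vector.

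Halfspace queries confine $\Theta$ to a convex set. The next lemma shows that, as long as this is so, no yes/no question about $\Theta$ reveals more than $C(\rho)$ about $X$.

**Lemma 4.** *For every convex set $A$ of positive measure and every measurable set $E$,*
$$I\big(X;\mathbf 1\{\Theta\in E\}\ \big|\ \Theta\in A\big)\le C(\rho).$$

For $A=\mathbb R^d$, the optimality of halfspaces among sets $E$ of given measure was shown by Kindler, O'Donnell and Witmer [9]. Our proof adapts Eldan's stochastic proof of Borell's noise stability inequality [10].

For a set $A$ of positive measure, define
$$\nu(A)=\mathbb P(\Theta\in A),\qquad \nu(A|x)=\mathbb P(\rho x+\sigma Z\in A),\qquad L_A(x)=\frac{\nu(A|x)}{\nu(A)}.$$

**Lemma 5.** *Apply a deterministic procedure with $n$ halfspace queries to $\Theta$, and let $A_n$ be the set of vectors consistent with the responses. For every $R_1>C(\rho)$,*
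$$\mathbb P\big(L_{A_n}(X)>e^{R_1n}\big)=O(n^{-1/4}),$$
*with a constant depending only on $\rho$ and $R_1$.*

Both lemmas are proved in the Appendix.

### B. A Hard Codebook

We use a random codebook. Some care is needed because the procedure is designed after the codebook is known, and its decision tree may have far more than $N$ leaves.

**Theorem 4.** *Consider either problem, and let $R>C(\rho_c)$. For each $N$ there are a codebook of $N$ points and a distribution of $\theta$ under which every procedure with at most $(\log N)/R$ queries succeeds with probability $o(1)$.*

*Proof.* Choose $\rho\in(\rho_c,1)$ and $R_1$ with $C(\rho)<R_1<R$. Put $n=\lfloor(\log N)/R\rfloor$ and $d=n^2$.

*The codebook.* Call a query *rounded* if all entries of $(a,b)$ are multiples of $4^{-n}d^{-2}$ and have magnitude at most $d+2$. A *rounded cell* is a set of positive measure defined by the responses to $n$ rounded queries. There are $\exp(O(n^4))$ rounded cells. For each, let
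$$f_A=L_A\,\mathbf 1\{L_A\le e^{R_1n}\}.$$
Since $\mathbb E L_A(X)=1$, both the range and the variance of $f_A(X)$ are at most $e^{R_1n}$.

Draw independent standard Gaussian vectors $X_1,\dots,X_N$. By Bernstein's inequality, the bound
$$\frac1N\sum_{i}f_A(X_i)\ge\mathbb E f_A(X)-\frac1n \tag{3}$$
fails for a given $A$ with probability $\exp(-\Omega(e^{(R-R_1)n}/n^2))$. So with high probability it holds for all rounded cells. Since $\log N=o(d)$, with high probability we also have, uniformly in $i\ne j$,
$$\|X_i\|^2=(1+o(1))d,\qquad \langle X_i,X_j\rangle=o(d). \tag{4}$$
Fix vectors with both properties. The codewords are $\rho X_i$ for estimation and $X_i$ for selection. Let $\theta=\rho X_{i^*}+\sigma Z$, with $i^*$ uniform and independent of $Z$.

By averaging over its random choices, it suffices to treat a deterministic procedure. We may assume that it is a tree of depth exactly $n$ whose queries have $\|a\|=1$.

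*Success nearly identifies $i^*$.* With probability $1-o(1)$ we have $\|Z\|^2=(1+o(1))d$ and $\langle Z,e\rangle=o(\sqrt d)$, where $e$ ranges over the unit vectors in the directions of the $X_i$ and of the at most $2^n$ outputs. Assume this event, so that $\|\theta\|^2=(1+o(1))d$.

For selection, $\|\theta-X_{i^*}\|^2=(2-2\rho+o(1))d$, while $\|\theta-X_j\|^2=(2+o(1))d$ for $j\ne i^*$. Since $c^2(1-\rho)<1$, the only correct output is $X_{i^*}$.

For estimation, a correct output lies within $(c\sigma+o(1))\sqrt d$ of $\theta$, and $c\sigma<1$. It is therefore nonzero, and its direction $e$ satisfies $\langle\theta,e\rangle^2\ge(1-c^2\sigma^2-o(1))d$. Hence $|\langle X_{i^*},e\rangle|\ge\epsilon\sqrt d$ for a constant $\epsilon>0$. Suppose that $m$ indices satisfy this inequality for the same $e$. Summing their vectors with suitable signs and using (4) gives
$$m^2\epsilon^2d\le2md+m^2o(d),$$
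so $m=O(1)$.

In both problems, then, each leaf has a list of $O(1)$ indices. Apart from an event of probability $o(1)$, success implies that $i^*$ is on the list of the leaf reached.

*Rounding.* At each node, clip $b$ to $[-d-1,d+1]$ and round the query. If $\|\theta\|\le d$, which holds with probability $1-o(1)$, a response can change only when $|\langle a,\theta\rangle-b|\le4^{-n}$. Given $i^*$, the variable $\langle a,\theta\rangle$ is Gaussian with variance $\sigma^2$. A union bound over the fewer than $2^n$ internal nodes shows that the rounded tree reaches the same leaf with probability $1-o(1)$.

*Counting.* Let $A$ range over the leaf cells of positive measure of the rounded tree, and let $\hat A$ be the cell containing $\theta$. Then $\mathbb P(\hat A=A,\ i^*=i)=\nu(A)L_A(X_i)/N$. By (3),
$$\mathbb P\big(L_{\hat A}(X_{i^*})\le e^{R_1n}\big)=\sum_A\nu(A)\frac1N\sum_if_A(X_i)\ge\sum_A\nu(A)\,\mathbb Ef_A(X)-\frac1n.$$
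The last sum equals $\mathbb P(L_{A_n}(X)\le e^{R_1n})$, which is $1-o(1)$ by Lemma 5. On the other hand,
$$\mathbb P\big(L_{\hat A}(X_{i^*})\le e^{R_1n}\text{ and }i^*\text{ is on the list of }\hat A\big)\le\sum_A\nu(A)\,\frac{O(e^{R_1n})}N=o(1).$$
So $i^*$ is on the list with probability $o(1)$. ∎

This completes the proof of Theorem 1. The following example, a version of the null space argument of Cohen, Dahmen and DeVore [11], shows that randomization is essential.

**Example 1.** Let $\mathcal P$ be the standard basis $e_1,\dots,e_N$ of $\mathbb R^N$, and put $\epsilon=1/(2c+2)$. Run a deterministic procedure with $n\le\epsilon^2(N-2)$ queries on $\theta=0$. Let $\Pi$ be the projection onto the span of its query normals. Since $\sum_i\|\Pi e_i\|^2\le n$, at least two indices have $\|\Pi e_i\|\le\epsilon$.

For these two indices, the vectors $e_i-\Pi e_i$ give the same responses as $0$. Each is within $\epsilon$ of a codeword, and they are at least $\sqrt2-2\epsilon>2c\epsilon$ apart. No output is correct for both, so deterministic procedures need $\Omega(N)$ queries.

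## V. Applications

### A. One-Bit Sensing of Arbitrary Sets

Let $K\subset\mathbb R^d$ be bounded, and let $\mathcal N(\epsilon)$ be the least number of closed $\epsilon$-balls that cover it. Let $n^*(\epsilon)$ be the least number of noiseless halfspace queries with which every $\theta\in K$ can be estimated to within $\epsilon$ with probability $2/3$.

**Corollary 1.** *(i) For every $c>1$ and $0<R<C(\sqrt{1-c^{-2}})$,*
$$\log_2\mathcal N(2\epsilon)-1\ \le\ n^*(\epsilon)\ \le\ \max\big\{n_0(c,R),\ \lceil R^{-1}\log\mathcal N(\epsilon/c)\rceil\big\}.$$

*(ii) Consider a sequence of pairs $(K,\epsilon)$ along which $\log\mathcal N(\epsilon)\to\infty$ and $\log\mathcal N(\lambda\epsilon)\sim\log\mathcal N(\epsilon)$ for each fixed $\lambda>0$. Suppose that responses are flipped independently with probability $\alpha$. Then*
$$(1+o(1))\,\frac{\log\mathcal N(\epsilon)}{\log2-H(\alpha)}$$
*queries are necessary and sufficient for error $\epsilon$ with probability tending to one.*

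*Proof.* For the upper bounds, apply Theorem 3 to an $(\epsilon/c)$-cover and Theorem 2 to an $(\epsilon/\Lambda)$-cover. In (ii), let $R$ approach $\log2-H(\alpha)$ slowly.

For the lower bounds, $K$ contains $\mathcal N(2\epsilon)$ points at mutual distances greater than $2\epsilon$. A noiseless deterministic procedure is correct on at most $2^n$ of them, which gives (i) by averaging. Each noisy response carries at most $\log2-H(\alpha)$ information about a uniformly chosen point, so Fano's inequality gives (ii). ∎

### B. Sparse Vectors and Generative Models

For $\epsilon\le1$, the $s$-sparse vectors in the unit ball have an $\epsilon$-cover of size $(ed/s)^s(3/\epsilon)^s$. By Theorem 2,
$$O\big(s\log(ed/s)+s\log(3/\epsilon)\big)$$
noisy one-bit measurements recover any $\theta$ in the unit ball with error $\Lambda(\epsilon+\|\theta-\theta_s\|)$. Here $\theta_s$ is the best $s$-sparse approximation of $\theta$. The adaptive scheme of Baraniuk et al. [2] uses order $s\log(d/s)\log(1/\epsilon)$ measurements, a product where the bound above has a sum. Their scheme does run in polynomial time and is uniform over sparse signals.

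Similarly, let $F$ be an $L$-Lipschitz map from the unit ball of $\mathbb R^s$ into $\mathbb R^d$, and let $\epsilon\le L$. Then $O(s\log(3L/\epsilon))$ one-bit measurements give error $\Lambda(\epsilon+\mathrm{dist}(\theta,\mathrm{range}\,F))$. This is the order of the number of real-valued measurements used by Bora et al. [12]. The nonadaptive one-bit bound of Liu et al. [13] has order $s/\epsilon$, up to logarithms.

### C. Learning Classes of Halfspaces

Now let $K$ be any set of unit vectors, each representing the classifier $x\mapsto\mathrm{sign}\langle x,\theta\rangle$. Membership queries are halfspace queries with $b=0$. Under a rotation-invariant distribution with no atom at the origin, the classification error of $\hat\theta$ is $\angle(\hat\theta,\theta)/\pi$.

**Corollary 2.** *Let $0<R<\log2-H(\alpha)$ and $0<\epsilon,\delta<1$. There are $\Lambda'$ and $n_0$, depending only on $R,\alpha,\delta$, such that*
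$$\max\{n_0,\ \lceil R^{-1}\log\mathcal N(\epsilon/\Lambda')\rceil\}$$
*membership queries with noise at most $\alpha$ learn any $\theta\in K$ to error $\epsilon$ with probability at least $1-\delta$.*

*Proof.* Take $\Lambda$ from Theorem 2 for a rate slightly larger than $R$, and put $r=\epsilon/(\Lambda(2+2/\delta))$. Cover $K$ to radius $r$ by at most $\mathcal N(r/2)$ unit vectors.

Draw a standard Gaussian vector $h$. Determine $\mathrm{sign}\langle h,\theta\rangle$ with $\lceil\sqrt n\rceil$ repetitions, and change the sign of $h$ if necessary so that $\langle h,\theta\rangle>0$. Write $\theta'=\theta/\langle h,\theta\rangle$, and $p'=p/\langle h,p\rangle$ for each $p$ in the cover. Since
$$\mathrm{sign}(\langle a,\theta'\rangle-b)=\mathrm{sign}\langle a-bh,\theta\rangle,$$
every halfspace query about $\theta'$ is a membership query about $\theta$.

Fix $p$ in the cover with $\|\theta-p\|\le r$. Splitting $\theta-p$ into its components along and orthogonal to $p$ gives
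$$\langle h,\theta\rangle\,\|\theta'-p'\|\le r+\Big|\frac{\langle h,\theta-p\rangle}{\langle h,p\rangle}\Big|\le r(2+|\zeta|),$$
where $\zeta$ is standard Cauchy. We have $|\zeta|\le2/\delta$ with probability at least $1-\delta/2$. On this event, Theorem 2 applied to the points $p'$ returns $o$ with $\|\theta-\langle h,\theta\rangle o\|\le\epsilon$. By (1), the classifier $o$ has error at most $\epsilon$. The remaining failure probabilities total at most $\delta/2$ when $n_0$ is large. ∎

The packing argument of Corollary 1 gives the corresponding lower bound. For $s$-sparse halfspaces and fixed $\delta$ and $\alpha$, the upper bound is $O(s\log(ed/s)+s\log(1/\epsilon))$.

## VI. Related Work

Kulkarni et al. [1] established metric entropy as the benchmark for learning with binary questions. Membership queries are also compared with coding in the recent preprint [14]. For label queries, the splitting index bounds of Dasgupta [3] multiply the logarithm of a cover by the number of scales. Zhang [15] gave an efficient pool-based learner for sparse halfspaces that uses $s\cdot\mathrm{polylog}(d,1/\epsilon)$ labels.

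Search with multiplicative reweighting goes back to Horstein [5] and Burnashev and Zigangirov [6]. Nowak [7] showed that such a search identifies one of $N$ halfspaces with $O(\log N)$ noisy membership queries. That guarantee requires the target to be one of the $N$ hypotheses. When the target is only close to one, the discrepancy depends on the query and is not independent noise. Example 1 shows how much this changes the problem.

One-bit compressed sensing was introduced by Boufounos and Baraniuk [16]. Plan and Vershynin [17] treated general signal sets with nonadaptive measurements, obtaining errors that decay polynomially. Gupta, Nowak and Recht [18] studied adaptive support recovery, and Baraniuk et al. [2] obtained exponential error decay for sparse signals. For real-valued measurements, Jalal et al. [19] showed that the logarithm of a covering number suffices under an arbitrary prior.

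In nearest neighbor search, random projection reduces the dimension to $O(\log N)$; see Kushilevitz, Ostrovsky and Rabani [20] and Har-Peled, Indyk and Motwani [21]. The point location procedure of Hopkins et al. [22] can then be applied to the bisectors of the projected codewords. This solves selection with $O(\log^2N\,(\log\log N)^2)$ halfspace queries, and it is the best previous bound known to us that depends on neither the dimension nor the range of distances. The trees of Dasgupta and Sinha [4] have logarithmic depth, but their failure probability depends on the data. Andoni and Razenshteyn [8] showed that random data are the hardest case for the running time of data-dependent hashing. Theorem 1 is an analogous statement for the number of halfspace queries.

## VII. Conclusions and Possible Extensions

Randomized halfspace queries can match any Euclidean codebook at a cost proportional to its description length. For each approximation factor $c$, the optimal rate is $C(\rho_c)$, and Gaussian codebooks are asymptotically the hardest.

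Three questions remain. First, with noise, Theorem 2 approaches the channel capacity as $c\to\infty$, but we have not determined the exact rate for finite $c$. Lemma 4 does not apply there, because the posterior is no longer log-concave. Second, our procedures store a weight for every codeword, so their running time is exponential in the entropy. Whether the same rates can be attained efficiently for structured codebooks is unknown to us. Third, the analysis relies on Gaussian projections, and it would be interesting to know which other norms admit a bound of order $\log N$.

## VIII. Appendix

### A. Proof of Lemma 4

Condition throughout on $\Theta\in A$. We may assume that $\mathbb P(\Theta\in E)\in(0,1)$. The joint law can be written as $X=\rho\Theta+\sigma Z'$, with $Z'$ standard Gaussian and independent of $\Theta$. Let $Y_t=t\Theta+W_t$, where $W$ is an independent Brownian motion. Observing $X$ is then equivalent to observing $Y_{\kappa^2}$.

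Given the path of $Y$ up to time $t$, the vector $\Theta$ has density proportional to
$$\exp\big(\langle Y_t,x\rangle-\tfrac{1+t}2\|x\|^2\big)\mathbf 1_A(x).$$
Under this density, let $m_t\in(0,1)$ be the probability of $E$, and let $v_t$ be the covariance of $\mathbf 1_E$ with $x$. The standard filtering equation states that $dm_t=\langle v_t,d\tilde W_t\rangle$ for a Brownian motion $\tilde W$; see El Alaoui and Montanari [23]. Put $\xi_t=\Phi^{-1}(m_t)$ and $h=H\circ\Phi$. The information to be bounded is $h(\xi_0)-\mathbb Eh(\xi_{\kappa^2})$.

We first show that
$$\|v_t\|\le\frac{\varphi(\xi_t)}{\sqrt{1+t}}. \tag{5}$$
Fix a unit vector $e$. Marginals of log-concave functions are log-concave [24], and $A$ is convex. So the conditional density of $\langle e,\Theta\rangle$ is $e^{-(1+t)u^2/2}$ times a log-concave function of $u$. By Caffarelli's contraction theorem [25], such a law is that of $T(G)$ for a nondecreasing, $(1+t)^{-1/2}$-Lipschitz map $T$.

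Among events of probability $m_t$, an upper level set has the largest covariance with $\langle e,\Theta\rangle$. Therefore
$$\langle e,v_t\rangle\le\mathrm{Cov}\big(T(G),\mathbf 1\{G>-\xi_t\}\big)\le\frac{\mathrm{Cov}(G,\mathbf 1\{G>-\xi_t\})}{\sqrt{1+t}}=\frac{\varphi(\xi_t)}{\sqrt{1+t}}.$$
The second inequality holds because $u/\sqrt{1+t}-T(u)$ is nondecreasing. This proves (5).

Define $a_t=\int_0^t\|v_u\|^2\varphi(\xi_u)^{-2}\,du$. By (5), $a_{\kappa^2}\le\bar a:=\log(1+\kappa^2)$. Itô's formula gives
$$d\xi_t=\frac{dm_t}{\varphi(\xi_t)}+\frac{\xi_t}2\,da_t,\qquad d[\xi]_t=da_t.$$
The function
$$\Psi(a,z)=\mathbb E\,h\big(e^{a/2}z+\sqrt{e^a-1}\,G\big)$$
solves $\Psi_a=\frac12(\Psi_{zz}+z\Psi_z)$. Hence $\Psi(\bar a-a_t,\xi_t)$ is a bounded local martingale on $[0,\kappa^2]$, and so a martingale.

Since $\mathbb E\,\Phi(e^{a/2}z+\sqrt{e^a-1}\,G)=\Phi(z)$ and $H$ is concave, we have $\Psi(a,z)\le h(z)$. Thus
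$$\mathbb Eh(\xi_{\kappa^2})\ge\mathbb E\,\Psi(\bar a-a_{\kappa^2},\xi_{\kappa^2})=\Psi(\bar a,\xi_0).$$
A direct calculation gives $h''+zh'=-\lambda$, where $\lambda(z)=\varphi(z)^2/(\Phi(z)\Phi(-z))$. The information is therefore at most
$$h(\xi_0)-\Psi(\bar a,\xi_0)=\frac12\int_0^{\bar a}\mathbb E\,\lambda\big(e^{a/2}\xi_0+\sqrt{e^a-1}\,G\big)\,da. \tag{6}$$

It remains to maximize over $\xi_0$. Let $\chi(z)=\varphi(z)/\Phi(-z)$. Then $1-\chi'(z)=\mathrm{Var}(G\mid G>z)>0$. For $z>0$ it follows that
$$(\log\lambda)'(z)=\chi(z)-\chi(-z)-2z<0.$$
So $\lambda$ is even and its superlevel sets are centered intervals. The Gaussian measure of an interval of given length is largest when the interval is centered. Hence (6) is largest at $\xi_0=0$, where it equals $\log2-\mathbb Eh(\kappa G)=C(\rho)$. ∎

### B. Proof of Lemma 5

Let $A_t$ be the convex set consistent with the first $t$ responses. Put $\iota_t=\log L_{A_t}(X)$ and $\bar\iota_t=\mathbb E[\iota_t\mid A_t]$.

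We first show that $\iota_t$ is close to $\bar\iota_t$. A standard Gaussian vector conditioned on a convex set satisfies $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$, by the Brascamp–Lieb inequality [24]. Given $A_t$, this applies to $(\Theta,Z')$. It therefore also applies to $X=\rho\Theta+\sigma Z'$, because $\rho^2+\sigma^2=1$. Moreover,
$$\nabla\log L_A(x)=\kappa\,\mathbb E[Z\mid\rho x+\sigma Z\in A].$$
For an event $E$ with $w=\mathbb E[Z\mid E]$, Jensen's inequality gives
$$e^{\|w\|^2}\le\mathbb E[e^{\langle w,Z\rangle}\mid E]\le e^{\|w\|^2/2}/\mathbb P(E),$$
so $\|w\|^2\le2\log(1/\mathbb P(E))$. Consequently
$$\mathbb E(\iota_t-\bar\iota_t)^2\le2\kappa^2\,\mathbb E\log\frac1{\nu(A_t|X)}\le2\kappa^2n\log2. \tag{7}$$
The last step holds because the expectation is the conditional entropy of $t$ binary responses.

Let $\ell=\lceil n^{1/4}\rceil$ and $t_j=\lfloor jn/\ell\rfloor$. For $1\le j\le\ell$ define
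$$\Delta_j=\mathbb E[\iota_{t_j}-\iota_{t_{j-1}}\mid A_{t_j}].$$
Then
$$\bar\iota_{t_j}-\bar\iota_{t_{j-1}}-\Delta_j=\mathbb E[\iota_{t_{j-1}}-\bar\iota_{t_{j-1}}\mid A_{t_j}].$$
Summing over $j$ and using (7), we find that $\iota_n-\sum_j\Delta_j$ has $L^2$ norm $O(\ell\sqrt n)=O(n^{3/4})$.

The variable $\Delta_j$ is the relative entropy of the law of $X$ given $A_{t_j}$ with respect to its law given $A_{t_{j-1}}$. Lemma 4 and the chain rule therefore give
$$\mathbb E[\Delta_j\mid A_{t_{j-1}}]\le(t_j-t_{j-1})\,C(\rho).$$
Because $A_{t_j}\subset A_{t_{j-1}}$, we also have
$$0\le\Delta_j\le\log\frac{\nu(A_{t_{j-1}})}{\nu(A_{t_j})}.$$
Given $A_{t_{j-1}}$, there are at most $2^{t_j-t_{j-1}}$ possibilities for $A_{t_j}$. So the right side exceeds $(t_j-t_{j-1})\log2+u$ with probability at most $e^{-u}$, and $\mathbb E\Delta_j^2=O(n^2/\ell^2)$.

The martingale sum $\sum_j(\Delta_j-\mathbb E[\Delta_j\mid A_{t_{j-1}}])$ thus has variance $O(n^2/\ell)=O(n^{7/4})$. Altogether $\iota_n\le nC(\rho)+V$, where $\mathbb EV^2=O(n^{7/4})$. Markov's inequality applied to $V^2$ completes the proof. ∎
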